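# Calibrating Littlewood's software reliability model from rare failures: information bounds, the cost of EM and a two-pass filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Littlewood's model of modular software when failure rates are of order $\varepsilon$ relative to the rates of control transfer and only $K$ failure times are observed. The architecture is any strongly connected graph with at least two modules, every module can fail, and the parameter lies outside a null set. As $\varepsilon\to0$, the identifiable part of the parameter can be estimated consistently if and only if $K\varepsilon^2\to\infty$. In that regime the model is locally asymptotically normal, with three rates and an explicit information matrix. Given an initial estimate within a small fixed distance of the truth, two passes of finite-dimensional filters attain the efficiency bound. For locally identifiable models, which include the Markov-modulated Poisson process, the EM-algorithm needs of order $\varepsilon^{-3}$ passes from most such initial estimates, and this order is sharp. The number of its slowest modes is the cyclomatic number of the architecture.

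**Keywords:** Markovian arrival process, Rare events, Local asymptotic normality, EM-algorithm, Filtering.

## 1 Introduction

Architecture-based reliability models describe a program through its modules and the transfers of control between them. The question behind [Ledoux, 2005] is whether such a model can be calibrated from the failures seen in operation. The model considered there is that of [Littlewood, 1975], which we use in the following form.

- The architecture is a strongly connected directed graph without loops, with modules $1,\dots,n$, $n\ge2$, and arc set $E$.
- The active module $X_t$ is a Markov chain with generator $Q$. For $i\ne j$, the rate $Q(i,j)$ is positive exactly when $(i,j)\in E$.
- While module $i$ is active, it fails at rate $\mu(i)>0$.
- A transfer along $(i,j)$ fails with probability $\mu(i,j)$. This probability is positive exactly on a given set $E_1\subseteq E$ of faulty interfaces.
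- Failures leave $X$ unaffected, and only their times are recorded.

Put $D_1(i,i)=\mu(i)$, $D_1(i,j)=Q(i,j)\mu(i,j)$ for $i\neq j$, and $D_0=Q-D_1$. The failures form a Markovian arrival process (MAP) with matrices $D_0,D_1$. When $E_1=\emptyset$, it is a Markov-modulated Poisson process (MMPP). Ledoux derived filters that carry out one iteration of the EM-algorithm in one pass over the data, following [Elliott *et al.*, 1995]. This leaves open how many failures and how many passes are required.

Software in operation fails far less often than it transfers control. We therefore write
$$D_1=\varepsilon D,\qquad \theta=(Q,D),\qquad \varepsilon\to0 .$$
The failure process is then close to a Poisson process [Littlewood, 1975, Gravereaux and Ledoux, 2004], which has only one parameter. All the other parameters must be read from the deviations from this limit. For almost every $\theta$ we obtain the following answers.

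1. From $K$ failures, one parameter is estimable at rate $K^{-1/2}$, another $2n-2$ at rate $(K\varepsilon)^{-1/2}$, and all the remaining identifiable ones at rate $(K\varepsilon^2)^{-1/2}$. The last group is never empty. Calibration thus requires $K\gg\varepsilon^{-2}$, that is, an operating time much longer than $\varepsilon^{-3}$.
2. When $K\varepsilon^2\to\infty$, the optimal covariance is given by integrals of the pair and triple correlation functions. Two passes over the data attain it, provided a small fixed neighbourhood of the truth is known.
3. If moreover the model is locally identifiable, the EM-algorithm started in such a neighbourhood converges on the scale of $\varepsilon^{-3}$ iterations, and from most starting points no faster. It has exactly
$$\nu=|E|-n+1$$
modes on this scale. This is the cyclomatic number of the architecture [McCabe, 1976].

Most earlier theory keeps the parameter fixed. See [Rydén, 1994] and [Bickel *et al.*, 1998] for maximum likelihood, and [Klemm *et al.*, 2003] for the EM-algorithm. MMPPs with distinct rates are identifiable up to relabelling [Rydén, 1996]. General MAPs are not, and have at most $n^2$ identifiable parameters [Telek and Horváth, 2007, Ramírez-Cobo *et al.*, 2010].

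The closest results on degenerate limits that we know of concern two hidden states. [Abraham *et al.*, 2023] give minimax rates, up to constants, for hidden Markov models near independence. [Gopich, 2015] computes the accuracy of maximum likelihood for photon sequences, including under fast switching. The idea that successive moments govern successive scales of a likelihood is known for Gaussian mixtures at high noise [Perry *et al.*, 2019, Fan *et al.*, 2023, Katsevich and Bandeira, 2023]. Here that role is played by clusters of two and three failures.

## 2 Estimation from rare failures

**Main notation and convention**

- Probability vectors are rows, so our matrices are the transposes of those of [Ledoux, 2005]. The column of ones is $\mathbf 1$, and $\pi$ is the stationary law of $Q$.
- $\Theta$ is the set of pairs $(Q,D)$ with the prescribed supports. It is an open orthant of dimension $d=|E|+|E_1|+n$.
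- The data are the inter-failure durations $\tau_1,\dots,\tau_K$. The scale $\varepsilon$ and the law $p_0$ of $X_0$ are known, and $p_0$ is arbitrary.
- The true parameter is $\theta_*$. Probabilities and expectations refer to it unless stated otherwise.
- Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on the architecture and on $\theta_*$, but not on $K$ or $\varepsilon$. Throughout, $\varepsilon$ is small enough.

### 2.1 Basic material on the failure process

In the stationary regime, the densities of single failures, pairs and triples are $\varepsilon x$, $\varepsilon^2m_2$ and $\varepsilon^3m_3$, where
$$x=\pi D\mathbf 1,\qquad m_2(t)=\pi De^{Qt}D\mathbf 1,\qquad m_3(s,t)=\pi De^{Qs}De^{Qt}D\mathbf 1 .$$
The Laplace transforms of $m_2$ and $m_3$ are
$$H(s)=\pi D(s-Q)^{-1}D\mathbf 1,\qquad \Gamma(s,t)=\pi D(s-Q)^{-1}D(t-Q)^{-1}D\mathbf 1. \tag{1}$$
We collect their values at some integers in the vector
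$$M(\theta)=\big(x;\ H(s),\ 1\le s\le 2n;\ \Gamma(s,t),\ 1\le s\le n<t\le2n\big).$$
Let $r$ be the maximal rank of the differential $dM$ on $\Theta$. We call the model *locally identifiable* if $r=d$.

Write $H=\beta/\chi$, with
$$\chi(s)=\det(s-Q)=s^n+\sum_{i=1}^{n-1}\chi_is^i,\qquad \beta(s)=\sum_{i=0}^{n-1}\beta_is^i .$$
Put $y'=(\beta_1,\dots,\beta_{n-1})$, $y''=(\chi_1,\dots,\chi_{n-1})$ and $y=(y',y'')$. Since $\beta_0=x^2\chi_1$, the pair $(x,y)$ determines $m_2$. We call $\theta$ *regular* if:

- (a) $\beta$ and $\chi$ are coprime;
- (b) $y''$ has rank $n-1$ as a function of $Q$, and $(x,y')$ has rank $n$ as a function of $D$;
- (c) $dM$ has rank $r$.

**Lemma 1** *The regular points form an open set of full measure in $\Theta$, and $r\ge|E|+n$. If $\theta$ is regular, then $M(\theta')=M(\theta)$ if and only if the two stationary failure processes have the same law.*

*Proof.* Assume (a). The realization (1) of $H$ is then minimal, so $\pi D$ and $D\mathbf 1$ are cyclic vectors for $Q$. Let $\mathcal O$ have rows $\pi D(s-Q)^{-1}$, $1\le s\le n$, and let $\mathcal C$ have columns $(t-Q)^{-1}D\mathbf 1$, $n<t\le 2n$. By cyclicity and partial fractions, both matrices are invertible. As in [Mayo and Antoulas, 2007], the resolvent identity gives
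$$(\mathcal{OC})_{st}=\frac{H(s)-H(t)}{t-s},\quad (\mathcal OQ\mathcal C)_{st}=\frac{sH(s)-tH(t)}{t-s},\quad (\mathcal OD\mathcal C)_{st}=\Gamma(s,t).$$
Hence $\mathcal C^{-1}Q\mathcal C$ and $\mathcal C^{-1}D\mathcal C$ are rational functions of $M$.

If $M(\theta')=M(\theta)$, the two pairs are therefore simultaneously similar. The stationary likelihood has the form $\operatorname{tr}(\mathbf 1\pi\, e^{D_0t_1}D_1\cdots)$, and $\mathbf 1\pi$ is a spectral projector of $Q$. So similar pairs give the same law. Conversely, the law determines $x,m_2,m_3$, hence $M$.

Differentiating $\mathcal C^{-1}Q\mathcal C$ and $\mathcal C^{-1}D\mathcal C$ also shows that
$$dM(\delta Q,\delta D)=0\ \Longrightarrow\ (\delta Q,\delta D)=([Y,Q],[Y,D])\ \text{ for some matrix }Y. \tag{2}$$
If this $Y$ is diagonal, then $\delta Q\,\mathbf 1=0$ gives $QY\mathbf 1=0$. In that case $Y$ is scalar and $(\delta Q,\delta D)=0$.

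All functions involved are rational. It remains to find one point, with $Q$ irreducible, where (a) and (b) hold and $dM$ has rank at least $|E|+n$. This point may lie in the closure of $\Theta$.

Put distinct rates on a spanning tree directed towards a root, and zero rates elsewhere. The nonzero eigenvalues are the negatives of these rates, so $y''$ has rank $n-1$. Now give small positive rates to the other arcs. The rank persists, and $Q$ is irreducible with simple real eigenvalues $0,\lambda_1,\dots,\lambda_{n-1}$. Let $\mathbf 1,v_1,\dots,v_{n-1}$ be real eigenvectors, and let $G$ be the Gram matrix of the $v_i$ in $L^2(\pi)$. For $D=\operatorname{diag}(x\mathbf 1+\sum_iu_iv_i)$ we have
$$m_2(t)=x^2+\sum_iu_i(Gu)_i\,e^{\lambda_it}.$$
Following the scaling argument of [Marshall and Olkin, 1968], let $u$ minimize $\frac12u^\top Gu-\sum_i\log u_i$ over the positive orthant. Then $u_i(Gu)_i=1$ for all $i$. The Jacobian of $u\mapsto(u_i(Gu)_i)_i$ is $\operatorname{diag}(u)(G+\operatorname{diag}(u)^{-2})$, which is invertible. Take $x$ so large that $D$ has a positive diagonal. The $n$ residues of $H$ are nonzero and have rank $n$ as functions of $D$. This gives (a) and (b).

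Finally, perturb $D$ so that its diagonal entries are distinct. If $\delta D$ is diagonal in (2), then so is $Y$. Hence $dM$ is injective on a space of dimension $|E|+n$. ∎

Thus $M(\theta)$ is the identifiable part of $\theta$, and every MMPP model is locally identifiable. The next lemma allows faulty interfaces. Call a path $i\to j\to k$ *isolated* if $k\ne i$, $(i,k)\notin E$, and no other path of length two leads from $i$ to $k$.

**Lemma 2** *Suppose that each arc of $E_1$ can be assigned an isolated path containing it, with distinct arcs receiving distinct paths. Then $r=d$.*

For example, this holds for every $E_1$ if the underlying simple graph has no cycle of length 3 or 4 and each module has at least two successors.

*Proof.* Let $V$ and $V_1$ be the spaces of matrices whose off-diagonal support lies in $E$ and $E_1$ respectively. Say that $(A,B)\in V\times V_1$ is rigid if $([Y,A],[Y,B])\in V\times V_1$ forces $Y$ to be diagonal. Rigidity is a Zariski open condition. It is invariant under diagonal similarity and under adding a scalar matrix to $A$. By the Perron–Frobenius theorem, these operations bring any pair with positive entries on the allowed supports into $\Theta$. In view of (2), it suffices to find one rigid pair.

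Choose points $P_i=(a_i,b_i)$ in the plane, with distinct $b_i$, so that different unordered pairs of points span non-parallel lines. If the path assigned to $e\in E_1$ runs from $i$ to $k$, put $g_e=P_k-P_i$. For the other arcs put $g_e=(1,0)$. Let $(A,B)$ have entries $P_i$ on the diagonal and $tg_e$ on each arc $e$.

Suppose this pair is not rigid along a sequence $t\to0$. Take solutions $Y_t$ with zero diagonal and norm one, converging to some $Y$. The equations for $B$ show that $Y$ is supported on $E_1$. Let the arcs $e,f$ form an isolated path from $i$ to $k$. Eliminating $Y_t(i,k)$ between the two equations at $(i,k)$ and passing to the limit gives
$$Y_e\det(g_f,P_k-P_i)=Y_f\det(g_e,P_k-P_i).$$
If the path is assigned to $e$, the right determinant vanishes and the left one does not, so $Y_e=0$. If it is assigned to $f$, then likewise $Y_f=0$. Hence $Y=0$, a contradiction. ∎

**Coordinates.** From now on $\theta_*$ is regular. If $r<d$, we freeze $d-r$ entries of $\theta$ so that $M$ is an immersion in the remaining ones. By the constant rank theorem, this loses no stationary law arising near $\theta_*$.

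The map $(x,y)\mapsto(x,H(1),\dots,H(2n))$ is an immersion. Indeed, the polynomial $\chi\,\delta\beta-\beta\,\delta\chi$ has degree less than $2n$, and by (a) it is zero only if $\delta\beta=\delta\chi=0$. It follows that $\ker dM\subseteq\ker d(x,y)$. By (b), $(x,y)$ therefore has rank $2n-1$ also after freezing. We complete it to an analytic chart
$$\xi=(x,y,z),\qquad \dim z=r-2n+1\ge\nu\ge1 .$$

When $r=d$ we take $z=(z',z'')$ as follows. The vector $z''$ consists of $\nu$ entries of $Q$ that complete $y''$ to a chart for $Q$. The vector $z'$ consists of $|E_1|$ entries of $D$ that complete $(x,y')$ to a chart for $D$ at fixed $Q$.

Let $U$ be a sufficiently small compact neighbourhood of $\theta_*$, convex in this chart. A coordinate $a$ has *level* $j(a)=0$, $1$ or $2$ according as it belongs to $x$, $y$ or $z$. The level of a partial derivative is the highest level of the coordinates involved. We put
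$$S=\operatorname{diag}\big(\varepsilon^{j(a)/2}\big).$$

**The filter and the likelihood.** Let $-\varepsilon\gamma$ be the Perron eigenvalue of $D_0$. Let $\pi_\varepsilon$ and $v_\varepsilon$ be left and right eigenvectors with $\pi_\varepsilon v_\varepsilon=1$, analytic in $(\xi,\varepsilon)$ and equal to $\pi$ and $\mathbf 1$ at $\varepsilon=0$. A contour integral around the other eigenvalues gives
$$W(t):=e^{(D_0+\varepsilon\gamma)t}=v_\varepsilon\pi_\varepsilon+O(e^{-ct}). \tag{3}$$
This estimate may be differentiated any fixed number of times in $(\xi,\varepsilon)$. Since $W(t)v_\varepsilon=v_\varepsilon$ and $D\mathbf 1>0$, we have $c\le pW(t)D\mathbf 1\le C$ for every probability vector $p$.

The conditional law of the module just after the $k$th failure is $p_k=\Phi_{\tau_k}(p_{k-1})$, where
$$\Phi_t(p)=\frac{pW(t)D}{pW(t)D\mathbf 1}=p_\infty+O(e^{-ct}),\qquad p_\infty=\frac{\pi_\varepsilon D}{\pi_\varepsilon D\mathbf 1}. \tag{4}$$
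This estimate may also be differentiated in $p$. The conditional density of $\tau_k$ given the earlier durations is
$$\varepsilon e^{-\varepsilon\gamma t}\,p_{k-1}W(t)D\mathbf 1\ \le\ C\varepsilon e^{-c\varepsilon t}. \tag{5}$$
Up to a constant, the log-likelihood is thus $\ell=\sum_{k\le K}\ell_k$, with
$$\ell_k=h(p_{k-1},\tau_k)-\varepsilon\gamma\tau_k,\qquad h(p,t)=\log\big(pW(t)D\mathbf 1\big).$$

**Lemma 3** *With $\tau_0=\infty$, we have $\ell_k=f(\tau_{k-1},\tau_k)+R_k$, where*
$$\sum_{k\le K}\mathbb E\|R_k\|_{C^3(U)}^m\le C(K\varepsilon^3+\varepsilon),\qquad m=1,2,4, \tag{6}$$
*and, in the norm of $C^3(U)$,*
$$\begin{aligned}f(s,t)={}&\log x-x\varepsilon t+\varepsilon\kappa\,(\varepsilon t-2/x)+\varphi_2(t)+\varphi_3(s,t)\\&+O\big(\varepsilon^2(1+\varepsilon t)+\varepsilon e^{-cs}+\varepsilon e^{-ct}\big).\end{aligned} \tag{7}$$
*Here $\kappa=\int_0^\infty(m_2(t)-x^2)\,dt$ and, in the same norm,*
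$$\varphi_2(t)=\log\frac{m_2(t)}{x^2}=O(e^{-ct}),\qquad \varphi_3(s,t)=\log\frac{x\,m_3(s,t)}{m_2(s)m_2(t)}=O(e^{-cs-ct}).$$

*Proof.* Put $e_k=e^{-c\tau_k}$. By (5), every fixed positive power of $e_k$ has conditional mean $O(\varepsilon)$. Let
$$b_k=1+\max_{1\le i\le3}\ \sup_U|\nabla^ip_k|^{1/i}.$$
By (4) and the chain rule,
$$|\nabla^i(p_k-p_\infty)|\le Ce_kb_{k-1}^i,\qquad 0\le i\le3 .$$
Hence $b_k\le C+Ce_k^{1/3}b_{k-1}$ and $\mathbb Eb_k^{12}\le C+C\varepsilon\,\mathbb Eb_{k-1}^{12}$. Since $b_0=1$, these moments are bounded.

Define $F(s,t)=h(\Phi_s(p_\infty),t)$ and $f(s,t)=F(s,t)-\varepsilon\gamma t$. We have $pv_\varepsilon=1+O(\varepsilon)$. So by (3), any derivative of $h$ involving $p$, taken along the simplex, is $O(\varepsilon+e^{-ct})$. By (4), any such derivative of $h(\Phi_s(p),t)$ is $O((\varepsilon+e^{-ct})e^{-cs})$. Interpolating linearly between $p_\infty$ and $p_{k-2}$ gives
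$$\|R_k\|_{C^3(U)}\le C(\varepsilon+e_k)\,e_{k-1}e_{k-2}\,b_{k-3}^3,\qquad k\ge3 .$$
For $k=1,2$ the bound is $C(\varepsilon+e_k)$. Successive conditioning yields (6).

Next write
$$F(s,t)=F(\infty,\infty)+[F(\infty,t)-F(\infty,\infty)]+[F(s,t)-F(\infty,t)].$$
The two brackets, with their derivatives in $(\xi,\varepsilon)$, are $O(e^{-ct})$ and $O(e^{-cs})$ respectively. At $\varepsilon=0$ they equal $\varphi_2$ and $\varphi_3$. They therefore differ from these functions by $O(\varepsilon e^{-ct})$ and $O(\varepsilon e^{-cs})$. The bound on $\varphi_3$ follows from the bound on the $p$-derivatives of $h$ at $\varepsilon=0$.

Finally, $F(\infty,\infty)=\log(\pi_\varepsilon Dv_\varepsilon)$. By second-order perturbation of a simple eigenvalue, the Perron eigenvalue of $Q+uD$ is $\psi(u)=xu+\kappa u^2+O(u^3)$. Hence
$$\gamma=-\psi(-\varepsilon)/\varepsilon=x-\kappa\varepsilon+O(\varepsilon^2),\qquad \pi_\varepsilon Dv_\varepsilon=\psi'(-\varepsilon)=x-2\kappa\varepsilon+O(\varepsilon^2).$$
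This proves (7). ∎

The point of (7) is that $\kappa$ and $\varphi_2$ do not depend on $z$. Define
$$g_{k,0}=1+\varepsilon\tau_k,\qquad g_{k,1}=\varepsilon g_{k,0}+e_k,\qquad g_{k,2}=\varepsilon^2g_{k,0}+\varepsilon e_{k-1}+\varepsilon e_k+e_{k-1}e_k .$$
Note that $g_{k,j}\le Cg_{k,0}$. For every derivative $\partial$ of order 1, 2 or 3 and of level $j$, (7) and (5) give
$$\sup_U|\partial f(\tau_{k-1},\tau_k)|\le Cg_{k,j},\qquad \mathbb E\big[g_{k,j}\,g_{k,0}^3\big]\le C\varepsilon^j . \tag{8}$$

We also need a variance bound. The modules occupied just after the failures form a Markov chain with transition matrix $\int_0^\infty e^{D_0t}\varepsilon D\,dt$ and stationary law $\pi D/x$. By (3), all rows of this matrix are within $O(\varepsilon)$ of that law. Later durations depend on the past only through the current state of this chain. So $(\tau_k)$ is $\phi$-mixing at a geometric rate, uniformly in $\varepsilon$. The covariance inequality for such sequences gives, for any function $\Psi$,
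$$\operatorname{Var}\sum_{k\le K}\Psi(\tau_{k-1},\tau_k)\le C\sum_{k\le K}\mathbb E\,\Psi(\tau_{k-1},\tau_k)^2 . \tag{9}$$

### 2.2 The EM-algorithm and a two-pass alternative

Let $q$ be one of the $d$ free rates, that is, a positive off-diagonal entry of $D_0$ or a positive entry of $D_1$, and let $i$ be its row. Given the data, let $\widehat N_q$ be the expected number of events of that type and $\widehat O_i$ the expected time spent in module $i$. These are the outputs of Ledoux's filters.

The EM update is $q^+=\widehat N_q/\widehat O_i$. Fisher's identity reads $\partial\ell/\partial q=\widehat N_q/q-\widehat O_i$, so
$$q^+-q=\frac{q}{\widehat O_i}\,\frac{\partial\ell}{\partial q}.$$
Put $\omega_i=\varepsilon\widehat O_i/K$. The rates are linear in $\theta$. The EM step $\theta^+-\theta$ is therefore the gradient of $\ell/K$ with respect to the quadratic form
$$\Lambda[\delta\theta]=\sum_{(i,j)\in E}\omega_i\frac{(\delta Q(i,j)-\varepsilon\,\delta D(i,j))^2}{\varepsilon D_0(i,j)}+\sum_{D(i,j)>0}\omega_i\frac{\delta D(i,j)^2}{D(i,j)} . \tag{10}$$
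We denote the iterates by $\theta^{(l)}$. They are the same for the filter-based and the forward-backward implementations.

We compare them with the following procedure, an instance of Le Cam's one-step method.

*i) First pass.* Accumulate the running sums that define $\widehat M=(\widehat x;\widehat H;\widehat\Gamma)$:
$$\widehat x=\frac K{\varepsilon\sum_k\tau_k},\qquad \widehat H(s)=\frac{\widehat x}{K\varepsilon}\sum_ke^{-s\tau_k},\qquad \widehat\Gamma(s,t)=\frac{\widehat x}{K\varepsilon^2}\sum_{k\ge2}e^{-s\tau_{k-1}-t\tau_k}.$$

*ii) Moment fit.* Define $M_\varepsilon$ like $M$, with $D_0$ in place of $Q$ in the resolvents of (1). Let $S'$ multiply the three parts of such a vector by $1$, $\sqrt\varepsilon$ and $\varepsilon$. Let $\bar\xi$ minimize $|S'(M_\varepsilon-\widehat M)|$ over $U$. This step does not read the data.

*iii) Second pass.* Run the recursion (4) at $\bar\xi$, together with its first two derivatives, to obtain $\nabla\ell(\bar\xi)$ and $\nabla^2\ell(\bar\xi)$. Return
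$$\widetilde\xi=\bar\xi-\big(\nabla^2\ell(\bar\xi)\big)^{-1}\nabla\ell(\bar\xi).$$

Both passes are recursive, and their dimension does not depend on $K$ or $\varepsilon$.

### 2.3 The results

Let $J$ be the following block diagonal matrix, evaluated at $\theta_*$:
$$J=\operatorname{diag}\left(\frac1{x^2},\ \ \frac1x\int_0^\infty\frac{\nabla_ym_2\,\nabla_ym_2^\top}{m_2}\,dt,\ \ \frac1x\int_0^\infty\!\!\int_0^\infty\frac{\nabla_zm_3\,\nabla_zm_3^\top}{m_3}\,ds\,dt\right).$$
Let $\widehat\theta$, with coordinates $\widehat\xi$, maximize $\ell$ over $U$.

**Theorem 1** *Let $\theta_*$ be regular.*

*i) Lower bound. For all small $\varepsilon$, all $K\ge1$ and every estimator $\check M$,*
$$\sup_{\theta\in U}\ \mathbb P_\theta\Big(|\check M-M(\theta)|\ge c\min\{1,(K\varepsilon^2)^{-1/2}\}\Big)\ge\frac14 .$$

*Now let $\varepsilon\to0$ and $K\varepsilon^2\to\infty$.*

*ii) Local asymptotic normality. The matrix $J$ is positive definite, and $Z=K^{-1/2}S^{-1}\nabla\ell(\xi_*)$ converges in law to $\mathcal N(0,J)$. Uniformly for bounded $u$,*
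$$\ell(\xi_*+K^{-1/2}S^{-1}u)-\ell(\xi_*)=u^\top Z-\tfrac12u^\top Ju+o_P(1).$$

*iii) Attainment. The estimator $\widehat M$, which uses no initial guess, satisfies $\widehat M-M(\theta_*)=O_P(\varepsilon+(K\varepsilon^2)^{-1/2})$. Moreover,*
$$\sqrt K\,S(\widehat\xi-\xi_*)=J^{-1}Z+o_P(1),\qquad \sqrt K\,S(\widetilde\xi-\xi_*)=J^{-1}Z+o_P(1).$$

**Theorem 2** *Let $\theta_*$ be regular, $r=d$, $\varepsilon\to0$ and $K\varepsilon^2\to\infty$. There are constants $c,C$ such that, for every fixed $\alpha\in(0,1)$ and $\rho\in(0,c\alpha]$, the following statements hold with probability tending to one.*

*i) Spectrum. The point $\widehat\theta$ is a fixed point of the EM map. The Jacobian there has real eigenvalues $1-a_1,\dots,1-a_d$. Up to factors in $[c,C]$, the $a_i$ are as follows.*

| order of $a_i$ | $1$ | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon^3$ |
|---|---|---|---|---|
| multiplicity | $1$ | $n-1$ | $n-1+\lvert E_1\rvert$ | $\nu$ |

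*ii) Convergence. If $|\theta^{(0)}-\theta_*|\le\rho$, then $|\theta^{(l)}-\widehat\theta|\le C\rho\,e^{-c\varepsilon^3l}$ for all $l\ge0$.*

*iii) Slowness. For all starting points in that ball, except a fraction at most $\alpha$ of its volume,*
$$|\theta^{(l)}-\theta_*|\ge c\alpha\rho\qquad\text{for all } l\le c\alpha\,\varepsilon^{-3}.$$

**Remark 1** *By Theorem 1 ii) and the convolution theorem [van der Vaart, 1998, Chapter 8], the limit law of any regular estimator is a convolution of $\mathcal N(0,J^{-1})$ with another law. So the two-pass estimator is asymptotically efficient.*

**Remark 2** *For a two-state MMPP, let $\lambda=Q(1,2)+Q(2,1)$. Let $\sigma^2$ and $z$ be the second and third central moments of $\varepsilon^{-1}\mu(X_t)$ in the stationary regime. Then*
$$m_2=x^2+\sigma^2e^{-\lambda t},\qquad m_3=x^3+x\sigma^2\big(e^{-\lambda s}+e^{-\lambda t}+e^{-\lambda(s+t)}\big)+z\,e^{-\lambda(s+t)}.$$
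*Here $\nu=1$, and the hard parameter is the asymmetry between the two modules.*

*Proof of Theorem 1.*

*Step 1: the lower bound.* Let $\theta_1$ have the same $(x,y)$ as $\theta_*$, with $z$ displaced by a vector of length $\delta$. The score has mean zero. By Taylor's formula, (6) and (8), the Kullback–Leibler divergence between the two laws of the data is
$$\mathbb E[\ell(\theta_*)-\ell(\theta_1)]\le C\delta^2(K\varepsilon^2+\varepsilon).$$
Take $\delta$ to be a small multiple of $\min\{1,(K\varepsilon^2)^{-1/2}\}$. By Pinsker's inequality the total variation distance is at most $1/2$. Every test between the two laws then has an error probability of at least $1/4$. Since $|M(\theta_1)-M(\theta_*)|\ge c\delta$, this proves i).

*Step 2: the information.* The integrals defining $J$ converge, because $\nabla_y\log m_2=\nabla_y\varphi_2$ and $\nabla_z\log m_3=\nabla_z\varphi_3$. A null vector of the second block leaves $H$ unchanged to first order. A null vector of the third block leaves $M$ unchanged to first order. Both are zero by the immersion properties of Section 2.1, so $J$ is positive definite.

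Let $s_k=\nabla\ell_k(\xi_*)$. By (7) and (5), the three parts of $\nabla f(\tau_{k-1},\tau_k)$ at $\xi_*$ equal
$$x^{-1}-\varepsilon\tau_k,\qquad \nabla_y\log m_2(\tau_k),\qquad \nabla_z\log m_3(\tau_{k-1},\tau_k),$$
up to errors with second moments $O(\varepsilon)$, $O(\varepsilon^2)$ and $O(\varepsilon^3)$ respectively.

We have $\mathbb Ep_k=\pi D/x+O(\varepsilon)$ for $k\ge1$. By (3) and (5), the following limits therefore hold uniformly in $k\ge3$.

- The variable $\varepsilon\tau_k$ converges, with its moments, to an exponential variable of rate $x$.
- The density of $\tau_k$, divided by $\varepsilon$, converges boundedly to $m_2/x$.
- The density of $(\tau_{k-1},\tau_k)$, divided by $\varepsilon^2$, converges boundedly to $m_3/x$.

By (8), a product of first derivatives of $f$ of levels $i<j$ has absolute mean $O(\varepsilon^j)=o(\varepsilon^{(i+j)/2})$. The $R_k$ are negligible by (6) and the Cauchy–Schwarz inequality. Dominated convergence now gives
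$$\frac1K\sum_kS^{-1}\mathbb E[s_ks_k^\top]S^{-1}\longrightarrow J .$$
Differentiating the total mass of the density (5) shows that the $s_k$ are martingale differences and that $\mathbb E\nabla^2\ell_k(\xi_*)=-\mathbb E[s_ks_k^\top]$.

*Step 3: limit theorems.* Apply (9) to $g_{k,j}$, to the second derivatives of $f$ of level $j$, and to the products of two first derivatives of level $j$. By (8), each of these sums, divided by $K\varepsilon^j$, has variance $O(1/(K\varepsilon^j))$, which tends to zero. After normalization, the off-diagonal blocks and the contributions of the $R_k$ tend to zero in mean. Hence, in probability,
$$\frac1K\sum_kS^{-1}s_ks_k^\top S^{-1}\to J,\qquad -\frac1KS^{-1}\nabla^2\ell(\xi_*)S^{-1}\to J. \tag{11}$$
Also, with probability tending to one, every derivative of order 1, 2 or 3 and of level $j$ satisfies
$$\sup_U|\partial\ell|\le CK\varepsilon^j . \tag{12}$$

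By (6) and (8), $\sum_k\mathbb E|K^{-1/2}S^{-1}s_k|^4=O(1/(K\varepsilon^2))$. A martingale array is asymptotically normal if its sum of squares converges in probability to a constant and its largest term tends to zero in $L^2$ [McLeish, 1974]. Applying this to linear combinations of the coordinates gives the convergence of $Z$.

Since $\varepsilon^{\max(i,j)}\le\varepsilon^{(i+j)/2}$, (11) and (12) give, uniformly on $U$,
$$-\frac1KS^{-1}\nabla^2\ell(\xi)S^{-1}=J+O(|\xi-\xi_*|)+o_P(1). \tag{13}$$
Taylor's formula completes the proof of ii).

*Step 4: the estimators.* For $U$ small enough, the matrix (13) is at least $J/2$ on $U$ with probability tending to one. Then $\widehat\xi$ is unique, and $\ell(\widehat\xi)\ge\ell(\xi_*)$ gives $\sqrt K\,S(\widehat\xi-\xi_*)=O_P(1)$. So $\widehat\xi$ is an interior point with probability tending to one. Its expansion follows from $\nabla\ell(\widehat\xi)=0$ and (13).

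Under the initial law $\pi D/x$, the variables
$$\varepsilon\tau_k,\qquad \varepsilon^{-1}e^{-s\tau_k},\qquad \varepsilon^{-2}e^{-s\tau_{k-1}-t\tau_k}$$
have means equal, respectively, to $1/x$ and to the corresponding entries of $M_\varepsilon(\theta_*)/x$. By (5) and geometric mixing, any other initial law changes the means of their averages by $O(1/K)$. Their second moments are $O(1)$, $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$. By (9),
$$\sqrt K\,S'\big(\widehat M-M_\varepsilon(\theta_*)\big)=O_P(1).$$
Since $M_\varepsilon=M+O(\varepsilon)$, this proves the statement on $\widehat M$.

The two immersion properties give $|S(\xi-\xi_*)|\le C|S'(M(\theta)-M(\theta_*))|$ on $U$. The difference $M_\varepsilon-M$ has first entry zero and is $O(\varepsilon)$ in $C^1(U)$. Replacing $M$ by $M_\varepsilon$ thus changes the right side by at most
$$C\varepsilon^{3/2}|\xi-\xi_*|\le C\sqrt\varepsilon\,|S(\xi-\xi_*)|.$$
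So the inequality also holds for $M_\varepsilon$, and the definition of $\bar\xi$ gives $\bar u:=\sqrt K\,S(\bar\xi-\xi_*)=O_P(1)$. By (13),
$$\sqrt K\,S(\widetilde\xi-\xi_*)=\bar u+(J+o_P(1))^{-1}\big(Z-(J+o_P(1))\bar u\big)=J^{-1}Z+o_P(1).\qquad∎$$

*Proof of Theorem 2.* We work in the chart $\xi=(x,y',z',y'',z'')$, on events whose probability tends to one. Steps 1 and 2 describe the linearized algorithm. Steps 3 and 4 show that this description remains valid on a neighbourhood that does not shrink with $\varepsilon$.

*Step 1: two graded matrices.* Call a symmetric matrix $T$ *graded* with positive weights $(t_a)$ if
$$T\ge c\operatorname{diag}(t_a),\qquad |T_{ab}|\le C\min(t_a,t_b).$$
In that case $\operatorname{diag}(t_a)^{-1}T$ is bounded and has determinant at least $c^d$, so its inverse is bounded too. By (12) and (13), $\mathcal J(\xi)=-\nabla^2\ell(\xi)/K$ is graded with weights $\varepsilon^{j(a)}$.

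Consider a duration $t\ge1$ which starts in module $i_0$ and whose closing failure leaves the program in module $i_1$. By (3), the conditional mean time spent in module $i$ during it is
$$\frac{\int_0^tW(s)(i_0,i)\,(W(t-s)D)(i,i_1)\,ds}{(W(t)D)(i_0,i_1)}=\pi_\varepsilon(i)v_\varepsilon(i)\,t+O(1).$$
For $t<1$ the same estimate is trivial. Average over the hidden end points, sum over the durations, and use $\varepsilon\sum_k\tau_k/K\to1/x_*$. This gives
$$\omega_i(\theta)=\pi_\theta(i)/x_*+o_P(1)\quad\text{uniformly on }U. \tag{14}$$

Let $w_a=1$ for the coordinates $x,y',z'$, and $w_a=1/\varepsilon$ for $y'',z''$. The matrix $Q$ depends only on $(y'',z'')$. So the derivatives of $Q-\varepsilon D$ in the other coordinates are $\varepsilon$ times analytic functions. By (10) and (14), the matrix $\Lambda(\xi)$ is graded with weights $w_a$.

Write $\widehat{\mathcal J}$ and $\widehat\Lambda$ for the values at $\widehat\xi$. Let $\eta$ be small and fixed, and let $|\xi-\widehat\xi|\le\eta$. By (12), row $a$ of $\mathcal J(\xi)-\widehat{\mathcal J}$ is $O(\eta\,\varepsilon^{j(a)})$. By (10) and (14), row $a$ of $\Lambda(\xi)-\widehat\Lambda$ is $O(\eta w_a)$. Therefore
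$$\widehat{\mathcal J}^{-1}\mathcal J(\xi)=I+O(\eta),\qquad \widehat\Lambda^{-1}\Lambda(\xi)=I+O(\eta). \tag{15}$$

*Step 2: the spectrum.* Since $\nabla\ell(\widehat\xi)=0$, the point $\widehat\xi$ is fixed. As in [Dempster *et al.*, 1977], the Jacobian there is
$$B=I-A,\qquad A=\widehat\Lambda^{-1}\widehat{\mathcal J}.$$
The observed information equals the conditional complete-data information minus the conditional covariance of the complete-data score [Louis, 1982]. At a stationary point the conditional complete-data information is $K\widehat\Lambda$. So $\widehat{\mathcal J}\le\widehat\Lambda$, and $A$ is diagonalizable with eigenvalues in $(0,1]$.

By the Courant–Fischer theorem, these eigenvalues are comparable, in order, to the numbers $\varepsilon^{j(a)}/w_a$. Those numbers are $1$ for $x$, $\varepsilon$ for $y'$, $\varepsilon^2$ for $z'$ and $y''$, and $\varepsilon^3$ for $z''$. This proves i). We also have $\|A\|\le C$ and $\|A^{-1}\|\le C\varepsilon^{-3}$.

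*Step 3: uniform bounds on the powers of $B$.* We claim that
$$\sup_l\|B^l\|\le C,\qquad \sum_{l\ge0}\|AB^l\|\le C,\qquad \|B^l\|\le C\varepsilon^{-3}/l . \tag{16}$$
We use the Kreiss matrix theorem [LeVeque and Trefethen, 1984]: if a $d\times d$ matrix satisfies $\|(\zeta-B)^{-1}\|\le C_0/(|\zeta|-1)$ for all $|\zeta|>1$, then $\sup_l\|B^l\|\le2edC_0$.

Let $|\zeta|>1$ and write $\lambda=\zeta-1=|\lambda|e^{i\phi}$ with $|\phi|\le\pi$. Then
$$(\zeta-B)^{-1}=T^{-1}\widehat\Lambda,\qquad T=\lambda\widehat\Lambda+\widehat{\mathcal J}.$$
Put $\Delta=\operatorname{diag}(|\lambda|w_a+\varepsilon^{j(a)})$.

Suppose first that $\cos\phi\ge-1/2$. The Hermitian part of $e^{-i\phi/2}T$ is $\cos(\phi/2)(|\lambda|\widehat\Lambda+\widehat{\mathcal J})$, which is at least $c\Delta$. Hence $|\det T|\ge c^d\det\Delta$. By Step 1, the matrices $\Delta^{-1}T$ and $\Delta^{-1}\lambda\widehat\Lambda$ are bounded. So $\Delta^{-1}T$ has a bounded inverse, and
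$$\|(\zeta-B)^{-1}\|\le C/|\lambda|\le C/(|\zeta|-1).$$

If $\cos\phi<-1/2$, then $|\zeta|>1$ forces $|\zeta-1|>1$. So $\zeta$ is at distance at least $\sqrt3/2$ from $[0,1]$, which contains the spectrum of the bounded matrix $B$. Cramer's rule gives the bound $C/|\zeta|$. The first inequality of (16) follows.

For $l\ge1$, each entry of $AB^l=B^l-B^{l+1}$ is a real combination of at most $d$ positive geometric sequences. It therefore changes sign at most $d-1$ times. Summing by telescoping between the sign changes gives the second inequality. Finally,
$$l\,\|AB^l\|\le\sum_{m<l}\|AB^m\|\,\|B^{l-m}\|\le C,$$
and the bound on $A^{-1}$ gives the third inequality.

*Step 4: the nonlinear iteration.* Put $u(\xi)=-\widehat{\mathcal J}^{-1}\nabla\ell(\xi)/K$ and $u_l=u(\xi^{(l)})$. Then $u(\widehat\xi)=0$. By (15), the differential of $u$ is $I+O(\eta)$ within distance $O(\eta)$ of $\widehat\xi$. In particular, $|u(\xi)|$ and $|\xi-\widehat\xi|$ agree there within a factor 2.

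Suppose $|\xi^{(l)}-\widehat\xi|\le\eta$. As a tangent vector, the EM step is
$$\Lambda(\xi^{(l)})^{-1}\nabla\ell(\xi^{(l)})/K=-(I+O(\eta))Au_l .$$
Its length is $O(\eta)$, so the change from the coordinates $\theta$ to $\xi$ adds only a relative error $O(\eta)$. Thus
$$u_{l+1}=Bu_l+n_l,\qquad |n_l|\le C\eta\,|Au_l| .$$
If the iterates up to index $L$ are within $\eta$ of $\widehat\xi$, then $u_l=B^lu_0+\sum_{m<l}B^{l-1-m}n_m$ for $l\le L+1$. By (16),
$$\sum_{l\le L}|Au_l|\le C|u_0|+C\eta\sum_{l\le L}|Au_l| .$$
For small $\eta$ it follows that $\sum_{l\le L}|n_l|\le C\eta|u_0|$. Hence $|u_l-B^lu_0|\le C\eta|u_0|$ for $l\le L+1$.

Now $|u_0|\le C\rho$. Take $\eta$ to be a sufficiently large fixed multiple of $\rho$, and then $\rho$ small. By induction on $L$, all iterates stay within $\eta$ of $\widehat\xi$. Repeating the argument from an arbitrary index gives
$$|u_{m+l}-B^lu_m|\le C\rho\,|u_m|\qquad\text{for all }l,m\ge0. \tag{17}$$
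By (16) and (17), $|u_{m+l}|\le C|u_m|$ for all $l$, and $|u_{m+l}|\le|u_m|/2$ once $l\ge C\varepsilon^{-3}$. This proves ii).

*Step 5: a slow coordinate.* Since $\nu\ge1$, we may fix a coordinate $a$ in $z''$. Consider the linear form
$$\mathcal L(u)=\varepsilon\,(\widehat\Lambda u)_a .$$
By Step 1 its norm lies in $[c,C]$, and
$$\mathcal L(Au)=\varepsilon\,(\widehat{\mathcal J}u)_a=O(\varepsilon^3|u|).$$
With (16) and (17), this gives
$$\big|\mathcal L(u_l)-\mathcal L(\xi^{(0)}-\widehat\xi)\big|\le C(\rho+l\varepsilon^3)\rho .$$
The chart has bounded distortion. So for a suitable $c_1>0$, the starting points with $|\mathcal L(\xi^{(0)}-\widehat\xi)|<c_1\alpha\rho$ fill a fraction at most $\alpha$ of the ball.

For every other starting point, $|\mathcal L(u_l)|\ge c_1\alpha\rho/2$ as long as $\rho$ and $l\varepsilon^3$ are at most a small multiple of $\alpha$. Then $|\theta^{(l)}-\widehat\theta|$ is at least a fixed multiple of $\alpha\rho$. Since $\widehat\theta\to\theta_*$ in probability, iii) follows. ∎

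## 3 Conclusion

For almost every parameter, the identifiable part of Littlewood's model can be calibrated from rare failures exactly when their number is large compared with $\varepsilon^{-2}$. To first order, the information lies in the mean failure rate and in the close pairs and triples of failures. Given a sufficiently good initial estimate, two passes of finite-dimensional filters extract all of it.

In locally identifiable models, the EM-algorithm needs of order $\varepsilon^{-3}$ passes for the same task. It imputes about $1/\varepsilon$ transfers of control per failure, while only a fraction of order $\varepsilon^2$ of the failures carry information on $\nu$ directions of $Q$.

The results are asymptotic in $\varepsilon$ for a fixed architecture, and we have not tracked how the constants depend on $n$. Non-regular parameters, modules that never fail, and the behaviour of EM far from the truth are not covered.
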